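# A Sharp Temperature Threshold for PAC-Bayesian Learning of Partially Observed Linear Time-Invariant Systems without Stability Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the Gibbs posterior over linear time-invariant (LTI) predictors learns when the predictors are not required to be stable. Let $N$ be the sample size and $\sigma_1^2$ the largest innovation variance. There is a sharp transition at the inverse temperature $\lambda=N/(2\sigma_1^2)$, which for one output and Gaussian noise is that of the Bayes posterior. Up to and including this value, the posterior recovers the optimal predictor. Beyond it, the posterior concentrates on unstable predictors whose empirical error is below the noise level and whose true error is infinite. The posterior mode fails whenever $\lambda\to\infty$. The unstable predictors arise from zeros of a random power series formed from the data. For large model orders they attain the Gaussian rate–distortion curve, even if the noise is not Gaussian.

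## 1 Introduction

PAC-Bayesian theory describes learning through the Gibbs posterior, which reweights a prior according to the empirical error. Petreczky, Al Ahab and Leth [1] developed this theory for partially observed stochastic LTI systems, with guarantees for a single draw from the posterior, for its mean, and for its mode (MAP). As is customary in system identification, they assume that all predictors are stable. This assumption looks removable: an unstable predictor amplifies the data exponentially, so the empirical error should exclude it automatically. We ask whether it does.

An example shows what can go wrong. Let $y$ be Gaussian white noise of variance $\sigma^2$, and let $\zeta\in(0,1)$ be a zero of $\sum_{t\ge0}y(t)z^t$. The one-state predictor with error filter $(1-\zeta z)/(1-z/\zeta)$ is unstable. On this trajectory, however, its pole is cancelled, and its empirical error converges to $\zeta^2\sigma^2<\sigma^2$. It is not clear a priori whether a posterior notices such finely tuned predictors.

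**Contribution:** For the quadratic loss and any numbers of inputs and outputs, we find the exact temperature at which it does. One spare lag in the model is enough. For Gaussian noise, a single draw from a warmer posterior is stable with probability tending to one and has excess error $O_P(1/\lambda)$. We also prove consistency at the critical temperature, describe the cold phase for large model orders, and compute the limit of the minimal empirical error for systems with inputs and for scalar time series.

**Related work:** The classical theory of prediction error methods (PEM) [2] and the finite-sample bounds [1, 3, 4] use stable predictors. The results of [5] concern unstable data generators, but the predictors there are stable. Consistency of tempered posteriors is well understood [6, 7], and we use the exponential moment argument of that literature.

The closest negative result that we know is due to McGoff and Nobel [8], who show that least squares can be inconsistent for families of dynamical systems with positive entropy, such as chaotic logistic maps. Here the failure occurs for linear predictors, at every noise level, with an exact threshold.

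Our lower bound on the empirical error is a sample version of Bode's sensitivity integral [9], whose connection with information rates appears in [10]. Zeros of complex Gaussian power series were studied by Peres and Virág [11]. The constant in Theorem 3.3 agrees with their reconstruction formula [11, Theorem 6].

**Paper Outline:** Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses them. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 Notation and terminology

The variable $z$ denotes the unit delay, $\mathbb D$ is the open unit disk, and $|\cdot|$ is the Euclidean or Frobenius norm. Integrals without a differential are averages over the unit circle. A matrix is Schur if its eigenvalues lie in $\mathbb D$. Positive constants $C,c$ do not depend on $N$ or $\theta$. In almost sure (a.s.) statements they may depend on the sample path.

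### 2.2 Problem formulation

**Data generator:** We observe $w(t)=[y^T(t),u^T(t)]^T\in\mathbb R^m$ for $0\le t<N$, with $p\ge1$ outputs and $m-p\ge0$ inputs.

**Assumption 2.1 (Generator).** The process $w$ is the stationary output of
$$x_g(t+1)=A_gx_g(t)+K_ge(t),\qquad w(t)=C_gx_g(t)+e(t),$$
where $A_g$ and $A_g-K_gC_g$ are Schur. The noise $e=(e_y,e_u)$ is i.i.d. and centered, with a density bounded by $C\exp(-c|x|^2)$.

This is the generator of [1], with an added density condition. Let $\Sigma$ be the covariance of $e(t)$, and put $\Gamma(z)=I+zC_g(I-zA_g)^{-1}K_g$. The spectral density of $w$ is $\Phi=\Gamma\Sigma\Gamma^*$.

**Predictor class:** Fix a lag $k$. The parameter $\theta$ consists of all the free coefficients of
$$Q(z)=I_p+\sum_{j=1}^kQ_jz^j,\qquad P(z)=P_0+\sum_{j=1}^kP_jz^j,\qquad P_0=[I_p,-\hat D].$$
The prediction error $\varepsilon_\theta(t)=y(t)-\hat y_\theta(t\mid0)$ solves $Q\varepsilon_\theta=Pw$, with signals set to zero for $t<0$. Its filter is $G_\theta=Q^{-1}P$. Equivalently,
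$$x(t+1)=A_\theta x(t)+B_\theta w(t),\quad x(0)=0,\qquad \hat y_\theta(t\mid0)=\hat Cx(t)+\hat Du(t),\tag{1}$$
in observer canonical form of order $n=pk$, with $\det(I-zA_\theta)=\det Q(z)$; see Appendix A. No constraint is imposed on $\theta$.

**Measure of prediction accuracy:** The empirical and true errors are
$$\hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}|\varepsilon_\theta(t)|^2,\qquad \mathcal L(\theta)=\lim_{t\to\infty}\mathbf E|\varepsilon_\theta(t)|^2\in[0,\infty].$$

**The learning problem:** The prior $\pi$ is any nondegenerate Gaussian density. Models are selected from the Gibbs posterior
$$\rho_N(\theta)=Z_N^{-1}\pi(\theta)e^{-\lambda\hat{\mathcal L}_N(\theta)},\qquad \lambda=\lambda_N\to\infty .$$

### 2.3 Constants used in the results

Put $T=[I,-\Sigma_{yu}\Sigma_{uu}^{-1}]$, with $T=I$ if there are no inputs. The innovation of $y$ is $\eta(t)=Te(t)$. After rotating $y$, we may assume that its covariance is $\Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$, with $\sigma_1\ge\dots\ge\sigma_p>0$. Define
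$$G_*=T\Gamma^{-1},\qquad \mathcal L_*=\operatorname{tr}\Lambda,\qquad \beta_c=\frac1{2\sigma_1^2},\qquad J(G)=\int\operatorname{tr}G\Phi G^*.$$

**Lemma 2.2.** If $G_\theta$ has a pole in $\overline{\mathbb D}$, then $\mathcal L(\theta)=\infty$. Otherwise $\mathcal L(\theta)=J(G_\theta)$. Every rational $G$ with $G(0)=[I,*]$ and no pole in $\overline{\mathbb D}$ satisfies $J(G)=\mathcal L_*+J(G-G_*)$.

Thus $G_*$ is the optimal error filter. Let $k_*$ be the smallest lag for which $G_*=Q_*^{-1}P_*$ with $\det Q_*\ne0$ on $\overline{\mathbb D}$. A common scalar denominator shows that $k_*\le\dim x_g$.

**Assumption 2.3 (One spare lag).** $k\ge k_*+1$.

We write $\theta_*$ for $(Q_*,P_*)$, padded with zeros.

**Definition 2.4.** The *entropy* of a matrix $A$ with eigenvalues $a_j$ is $h(A)=\sum_j\ln^+|a_j|$, and $h(\theta)=h(A_\theta)$. The Gaussian *distortion–rate function* [12] is
$$\mathcal D(h)=\min\Big\{\sum_i\sigma_i^2e^{-2h_i}:\ h_i\ge0,\ \sum_ih_i\le h\Big\}.$$

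## 3 Main result

**Theorem 3.1 (Main result).** Let Assumptions 2.1 and 2.3 hold.

**Warm posterior:** If $\limsup\lambda/N\le\beta_c$, then a.s., for every $\delta>0$,
$$\rho_N\Big\{|\hat{\mathcal L}_N(\theta)-\mathcal L_*|\le\delta,\quad h(\theta)\le\delta,\quad \sup_{|z|\le1/2}|G_\theta-G_*|\le\delta\Big\}\to1 .$$

**Warm posterior, Gaussian noise:** Let $e$ be Gaussian, and draw $\hat\theta$ from $\rho_N$. In each of the following cases $A_{\hat\theta}$ is Schur with probability tending to one, and
$$\mathcal L(\hat\theta)-\mathcal L_*=\begin{cases}O_P(1/\lambda)&\text{if }\limsup\lambda/N<\beta_c,\\ O_P((\ln N)^C/N)&\text{if }\lambda=\beta_cN.\end{cases}$$
The probability is over the data and the draw.

**Cold posterior:** If $\liminf\lambda/N>\beta_c$, then a.s. there is $c>0$ such that, for all large $N$,
$$\rho_N\{\hat{\mathcal L}_N(\theta)\le\mathcal L_*-c\ \text{ and }\ \mathcal L(\theta)=\infty\}\ge1-e^{-c\lambda}.$$

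**MAP:** For any $\lambda\to\infty$, a.s. there is $c>0$ such that, for all large $N$, every maximizer of $\rho_N$ has $\hat{\mathcal L}_N\le\mathcal L_*-c$ and $\mathcal L=\infty$.

**Intuition behind the proof:** Predictors of entropy $h$ that do not explode on the data occupy volume at most about $e^{-Nh}$. Their empirical error cannot be asymptotically smaller than $\mathcal D(h)$. Both bounds are attained by placing poles at zeros of the innovation series. The posterior therefore weighs a gain $\lambda(\mathcal L_*-\mathcal D(h))\approx2\lambda\sigma_1^2h$ against a cost $Nh$.

**Interpretation:** For Gaussian noise with $\Lambda=\sigma^2I$, the choice $\lambda=\beta_cN$ gives the Bayes posterior for the likelihood with zero initial state. Among the choices $\lambda=\beta N$, it is therefore the coldest consistent one. At the temperatures used in [1], where $\lambda$ is $\sqrt N$ up to logarithms, a single draw remains consistent without stability constraints, whereas MAP does not.

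The cold phase is described by reverse water-filling.

**Theorem 3.2 (Rate–distortion law).** Under Assumption 2.1, the following holds a.s. For all $\beta,\delta>0$ there is $k_0$, depending on the sample path, such that for $k\ge k_0$ and $\lambda/N\to\beta$,
$$\rho_N\{|\hat{\mathcal L}_N(\theta)-D_\beta|\le\delta,\ |h(\theta)-h_\beta|\le\delta\}\to1,$$
where
$$D_\beta=\sum_i\min\Big\{\sigma_i^2,\frac1{2\beta}\Big\},\qquad h_\beta=\frac12\sum_i\ln^+(2\beta\sigma_i^2).$$

We next consider unregularized PEM. Put $W(z)=\sum_{t\ge0}w(t)z^t$.

**Theorem 3.3 (Minimal empirical error).** Let Assumptions 2.1 and 2.3 hold.

**With inputs:** If $m>p$, then a.s. $\inf_\theta\hat{\mathcal L}_N(\theta)=0$ for every $N$.

**Scalar time series:** If $m=p=1$, then a.s.
$$\lim_{N\to\infty}\inf_\theta\hat{\mathcal L}_N(\theta)=\mu_k\triangleq\min\{J(G_\theta):G_\theta W\text{ is analytic in }\mathbb D\}.$$
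Let $\Pi_j$ be the minimum of $\prod|\zeta|^2$ over conjugation-invariant sets of at most $j$ zeros of $W$ in $\mathbb D$. Then
$$\sigma_1^2\Pi_k\le\mu_k\le\sigma_1^2\Pi_{k-k_*}.$$
In particular, $\mu_k=\sigma_1^2\Pi_k$ for white noise. In general, with $\gamma$ denoting Euler's constant,
$$k\mu_k\to e^{\gamma-1}y(0)^2\quad\text{in probability as }k\to\infty .$$

To leading order in $k$, the best fit to an arbitrarily long scalar record is thus determined by its first sample.

## 4 Discussion on the threshold and conclusions

The table summarizes the results for Gaussian noise.

| Selection rule | Empirical error | True error |
|---|---|---|
| Draw, $\lambda=\beta N$, $\beta<\beta_c$ | tends to $\mathcal L_*$ | $\mathcal L_*+O_P(1/N)$ |
| Draw, $\lambda=\beta_cN$ | tends to $\mathcal L_*$ | $\mathcal L_*+O_P((\ln N)^C/N)$ |
| Draw, $\lambda=\beta N$, $\beta>\beta_c$ | at most $\mathcal L_*-c$ | $\infty$ |
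| MAP, any $\lambda\to\infty$ | at most $\mathcal L_*-c$ | $\infty$ |

The first two rates are faster than the $(\ln N)^{5/2}/\sqrt N$ rate of [1] and require no stability constraint. Unlike the bounds of [1], they are asymptotic. For non-Gaussian noise we prove convergence of the transfer function near the origin in the warm phase, but not of the true error. We do not treat the posterior mean or the case $k=k_*$.

The negative results concern exact sampling and global optimization. The offending parameter sets are exponentially small, so local algorithms may never find them. They do show that the stability assumption in guarantees for MAP and PEM cannot be dropped.

## Appendix A. Proofs of Section 2

Define the blocks of the state by
$$x_i(t)=\sum_{j=i}^k\big(Q_j\varepsilon_\theta(t+i-1-j)-P_jw(t+i-1-j)\big),\qquad 1\le i\le k.\tag{2}$$
Then $\varepsilon_\theta=P_0w-x_1$. With $x_{k+1}=0$,
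$$x_i(t+1)=-Q_ix_1(t)+x_{i+1}(t)+(Q_iP_0-P_i)w(t).$$
This is (1), with a block companion matrix $A_\theta$.

*Proof of Lemma 2.2.* The number $\mathbf E|\varepsilon_\theta(t)|^2$ is $J$ evaluated at the Taylor polynomial of $G_\theta$ of degree $t$. We have $cI\preceq\Phi\preceq CI$, and a rational function has square-summable Taylor coefficients exactly when it has no pole in $\overline{\mathbb D}$. This proves the first two claims. Finally, $J(G_*)=\mathcal L_*$. The cross term $\operatorname{tr}[(G-G_*)(0)\Sigma T^T]$ vanishes, because $(G-G_*)(0)=[0,*]$ and $T\Sigma=[\Lambda,0]$. ∎

## Appendix B. Proof of Theorem 3.1

We work on the event of probability one on which all sample covariances of $(w,e)$ converge and $|w(t)|\le C\ln(t+2)$ for $t\ge0$. The generator equations give
$$E(z)\triangleq G_*(z)W(z)=\sum_{t\ge0}(\eta(t)+\tau(t))z^t,\qquad \tau(t)=TC_g(A_g-K_gC_g)^tx_g(0).\tag{3}$$
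The components of $E$ are denoted by $E_i$, and their zeros are always taken in $\mathbb D$. The following four lemmas are proved in Appendix D.

**Lemma B.1 (Zeros).** Almost surely, the zeros of $E_1\cdots E_p$ are simple and nonzero. Each $E_i$ has real zeros accumulating at $1$, and $\sum_{E_i(\zeta)=0}\ln(1/|\zeta|)=\infty$. Moreover, as $r\uparrow1$,
$$\int\ln|E_i(rz)|^2-\ln\frac{\sigma_i^2}{1-r^2}\to-\gamma\quad\text{in probability}.\tag{4}$$

**Lemma B.2 (Limits of predictors).** Consider any predictors of the form (1), with arbitrary matrices and order at most $n$, indexed by a sequence $N\to\infty$. Let $G_N$ be their error filters and $A_N$ their state matrices. If their empirical errors $\hat{\mathcal L}_N$ are bounded, then along a subsequence:

**(a)** $G_N$ converges, locally uniformly off a finite set, to a rational $G$ with numerator and denominator of degree at most $n$, and $J(G)\le\liminf\hat{\mathcal L}_N$.

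**(b)** $GW$ is analytic in $\mathbb D$, with value $\lim\varepsilon(0)$ at $0$.

**(c)** If $h(A_N)\to h<\infty$, then $G(0)=[I,*]$ and $J(G)\ge\mathcal D(h)$.

Consequently, uniformly over all predictors of order at most $n$,
$$\hat{\mathcal L}_N\ge\mathcal D(h(A))-o(1).\tag{5}$$

**Lemma B.3 (Unstable predictors with small error).**

**(a)** If $J(G_\theta)<\infty$ and $G_\theta W$ is analytic in $\mathbb D$, then $\hat{\mathcal L}_N(\theta)\to J(G_\theta)$.

**(b)** Let $\mathcal Z_i$ be conjugation-invariant sets of zeros of $E_i$, with $\sum_i|\mathcal Z_i|\le k-k_*$. Put $h_i=\sum_{\zeta\in\mathcal Z_i}\ln(1/|\zeta|)$ and $J^\circ=\sum_i\sigma_i^2e^{-2h_i}$. There is a parameter $\theta^\circ$ as in (a) with $J(G_{\theta^\circ})=J^\circ$. Moreover,
$$Z_N\ge N^{-C}\exp\Big(-N\sum_ih_i-\lambda(J^\circ+o(1))\Big).\tag{6}$$

**Lemma B.4 (Volume).** Let $\Theta_N=\{\theta:|\theta|\le N,\ \hat{\mathcal L}_N(\theta)\le N\}$. Almost surely, for every $s\in(0,1)$ and all large $N$,
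$$\int_{\Theta_N}e^{sNh(\theta)}\,d\theta\le N^C.$$

### B.1 Cold posterior and MAP

Choose $\beta$ with $\beta_c<\beta<\liminf\lambda/N$. Since $(1-\zeta^2)/\ln(1/\zeta)\to2$ as $\zeta\uparrow1$, Lemma B.1 provides a real zero $\zeta$ of $E_1$ with
$$3c\triangleq\sigma_1^2(1-\zeta^2)-\beta^{-1}\ln(1/\zeta)>0.$$
For this single zero, (6) gives $Z_N\ge e^{-\lambda(\mathcal L_*-3c+o(1))}$. Hence $\rho_N\{\hat{\mathcal L}_N>\mathcal L_*-c\}\le e^{-c\lambda}$ for large $N$.

If $\mathcal L(\theta)<\infty$, then a minimal realization of the predictor is stable and has the same prediction errors. By (5), all such $\theta$ eventually satisfy $\hat{\mathcal L}_N(\theta)>\mathcal L_*-c$. This proves the cold case.

For MAP, construct $\theta^\circ$ from any real zero $\zeta$ of $E_1$. Every maximizer of $\rho_N$ satisfies
$$\hat{\mathcal L}_N\le\hat{\mathcal L}_N(\theta^\circ)+\frac1\lambda\ln\frac{\sup\pi}{\pi(\theta^\circ)}\to\mathcal L_*-\sigma_1^2(1-\zeta^2),$$
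and the preceding paragraph applies. ∎

### B.2 Warm posterior

Near $\theta_*$, the impulse response of $G_\theta$ is Lipschitz in $\theta$ in the $\ell_1$ norm. By Young's inequality, $\hat{\mathcal L}_N^{1/2}$ is Lipschitz there, uniformly in $N$. Since $\hat{\mathcal L}_N(\theta_*)\to\mathcal L_*$, we get $Z_N\ge e^{-\lambda(\mathcal L_*+o(1))}$. Therefore $\rho_N\{\hat{\mathcal L}_N>\mathcal L_*+\delta\}\to0$. Since $\pi\{|\theta|>N\}\le Ce^{-cN^2}$ and $\lambda=O(N)$, also $\rho_N(\Theta_N)\to1$.

By concavity, there is $s_0<1$ such that
$$\beta_c(\mathcal L_*-\mathcal D(h))\le\tfrac p2(1-e^{-2h/p})\le s_0h\qquad\text{for all }h\ge\delta.$$
Fix $s_0<s_1<s<1$. By (5), for large $N$ we have $\lambda(\mathcal L_*-\hat{\mathcal L}_N(\theta))\le s_1Nh(\theta)$ whenever $h(\theta)\ge\delta$. Lemma B.4 gives
$$\rho_N(\Theta_N\cap\{h\ge\delta\})\le e^{o(N)-(s-s_1)N\delta}\to0.$$

As $\delta$ is arbitrary, it remains to examine sequences with $h(\theta_N)\to0$ and $\limsup\hat{\mathcal L}_N(\theta_N)\le\mathcal L_*$. By (5), their empirical errors tend to $\mathcal L_*$. Their poles leave every compact subset of $\mathbb D$, so the convergence in Lemma B.2 is locally uniform on $\mathbb D$. Any limit satisfies $J(G)\le\mathcal L_*$, and hence has no pole on the circle either. Lemma 2.2 gives $G=G_*$. ∎

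### B.3 Gaussian noise: preliminaries

Sums over $t$ run from $0$ to $N-1$. Put $b=\lambda/N\le\beta_c$, $S=I-2b\Lambda$ and $d_\theta=\varepsilon_\theta-\eta$. Then $0\preceq S\preceq I$. Let $\mathcal F_t$ be generated by $e(t')$, $t'<t$, and by $e_u(t)$. The vector $d_\theta(t)$ is $\mathcal F_t$-measurable, and $\eta(t)$ is independent of $\mathcal F_t$. We have $\rho_N\propto U_\theta\pi$, where
$$U_\theta\triangleq e^{-b\sum(|\varepsilon_\theta|^2-|\eta|^2)}=M_\theta e^{-b\sum d_\theta^TSd_\theta},\qquad M_\theta\triangleq e^{-\sum(2b\,\eta^Td_\theta+2b^2d_\theta^T\Lambda d_\theta)}.\tag{7}$$
Successive conditioning gives $\mathbf EM_\theta=1$.

The stable filter $R_\theta=P-QG_*$ is linear in $\theta-\theta_*$. Let $\mathcal V=\{\theta:R_\theta=0\}$, an affine space of some codimension $\nu$. Write $\theta=v+\xi/\sqrt\lambda$, where $v$ is the orthogonal projection of $\theta$ onto $\mathcal V$. Then
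$$Q(d_\theta-\tau)=R_\theta w.\tag{8}$$
Since $G_\theta-G_*=Q^{-1}R_\theta$, Lemma 2.2 shows that, if $A_\theta$ is Schur,
$$\mathcal L(\theta)-\mathcal L_*\le C\sup_{|z|=1}|Q(z)^{-1}|^2\,|\xi|^2/\lambda.\tag{9}$$

The set where $v$ lies in a small fixed neighborhood of $\theta_*$ and $|\xi|\le1$ has prior mass at least $c\lambda^{-\nu/2}$. On this set, (8) gives $b\sum\mathbf E|d_\theta|^2\le C$. Orthogonality of martingale increments then gives $\mathbf E|\ln U_\theta|\le C$. Jensen's inequality on this set yields
$$\Big(\int U_\theta\,d\pi\Big)^{-1}=O_P(\lambda^{\nu/2}).\tag{10}$$

Finally, define the polynomial $\psi(\theta)=\det(I-A_\theta\otimes A_\theta)=\prod_{i,j}(1-a_ia_j)$. It vanishes if $A_\theta$ has an eigenvalue on the circle. It is not identically zero on $\mathcal V$, because $\psi(\theta_*)\ne0$.

### B.4 Gaussian noise: $\limsup\lambda/N<\beta_c$

The quadratic form $N^{-1}\sum|R_\theta w|^2$ in $\theta-v$ converges to the positive definite form $J(R_\theta)$. By (8), with probability tending to one, all $\theta$ satisfy
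$$b\sum|d_\theta|^2\ge\frac{c|\xi|^2}{(1+|\theta|)^2}-b\sum|\tau|^2 .$$
Here $\sum|\tau|^2=O_P(1)$ and $S\succeq cI$. Also $\pi(\theta)\le Ce^{-c(1+|\theta|)^2}$, $|v|\le C+|\theta|$, and $(1+|\theta|)^2+|\xi|^2/(1+|\theta|)^2\ge2|\xi|$. Thus (7) and (10) give
$$\rho_N(d\theta)\le O_P(1)\,M_\theta\,\bar\rho(dv,d\xi),\qquad \bar\rho(dv,d\xi)\triangleq e^{-c|v|^2-c|\xi|}\,dv\,d\xi,$$
where the first factor does not depend on $\theta$. Since $\mathbf EM_\theta=1$, deterministic sets of small $\bar\rho$-measure have small posterior mass in probability, uniformly for large $N$.

This applies to $\{|v|+|\xi|>R\}$ for large $R$. It also applies, for small $\delta$, to the set where the spectral radius of $A_v$ lies in $[1-\delta,1+\delta]$, because $\{\psi=0\}$ is null in $\mathcal V$. The set where $|v|+|\xi|\le R$ and this radius exceeds $1+\delta$ has vanishing posterior mass by Section B.2. On the remaining set, $\theta$ eventually lies in a fixed compact set of stable parameters, and (9) is at most $C_{R,\delta}/\lambda$. ∎

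### B.5 Gaussian noise: $\lambda=\beta_cN$

Put $\ell=\ln N$ and $d=d_\theta$. A statement holds *typically* if its probability over the data and the draw tends to one. We write $X\lesssim Y$ if typically $|X|\le\ell^CY$. By (10), every joint event $\mathcal E$ satisfies
$$\Pr(\mathcal E)\le o(1)+N^{\nu/2}\ell\int\mathbf E[U_\theta1_{\mathcal E}]\,d\pi.\tag{11}$$

**Step 1: correlations with the past.** By (7) and (11), typically $|\theta|\le\ell$ and $\sum|Sd|^2\le\sum d^TSd\le\ell^2$.

Under the probability measure $M_\theta\mathbf P$, the vector $\eta'(t)=\eta(t)+2b\Lambda d(t)$ has law $\mathcal N(0,\Lambda)$ given $\mathcal F_t$. Also $\varepsilon_\theta=\eta'+Sd$. Fix a scalar $\mathcal F_t$-adapted sequence $f$ with $|f(t)|\le\ell$. Under $M_\theta\mathbf P$, the inequalities
$$\Big|\sum|\eta'|^2-N\mathcal L_*\Big|\le\sqrt N\ell,\qquad \Big|\sum\eta'f\Big|\le\sqrt N\ell^2$$
fail with probability at most $Ce^{-c\ell^2}$. Since $U_\theta\le M_\theta$, they hold typically by (11). They also hold typically with $\eta$ in place of $\eta'$. Using $d=\eta'-\eta+Sd$ and Cauchy–Schwarz, we find that typically
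$$|\ln U_\theta|\le\sqrt N\ell^2,\qquad\text{and}\qquad \sum d(t)f(t)\lesssim\sqrt N.\tag{12}$$
We may take for $f(t)$ any component of $e_u(t)$ or of $e(t-j)$, with $j\ge1$ fixed, since truncating these at $\ell$ typically changes nothing.

**Step 2: correlations with the future.** Now let $f(t)$ be a component of $\eta(t)$ or of $e(t+j)$, $j\ge1$. For fixed $\theta$ and $a\in\mathbb R$, successive conditioning gives
$$\mathbf E\exp\Big(a\sum d_if-Ca^2\sum|d|^2\Big)\le1.$$
Apply Markov's inequality and (11) on the event $U_\theta\le e^{\sqrt N\ell^2}$. It follows that typically
$$a\sum d_if\le Ca^2\sum|d|^2+2\sqrt N\ell^2.\tag{13}$$
Taking $f=\eta_i$ and a small negative $a$, we get $-\sum\eta^Td\le\frac14\sum|d|^2+C\sqrt N\ell^2$. Since $\sum|d|^2=-b^{-1}\ln U_\theta-2\sum\eta^Td$, this gives $\sum|d|^2\lesssim\sqrt N$. Now (12), and (13) with $a=\pm1$, show that
$$\sum d(t)e(t-j)^T\lesssim\sqrt N\qquad\text{for every fixed }j\in\mathbb Z.$$

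**Step 3: distance to $\mathcal V$.** Each term of the last sum is $\lesssim N^{1/4}$, so boundedly many terms may be removed from it. By (8),
$$N^{-1}\sum(R_\theta w)(t)e(t-j)^T\lesssim N^{-1/2}\qquad\text{for every fixed }j\ge0.$$
As a linear map of $\theta-v$, the left side converges to the $j$th Taylor coefficient of $R_\theta\Gamma\Sigma$. These coefficients determine $\theta-v$, and by finite dimensionality finitely many of them do. Hence $|\theta-v|\lesssim N^{-1/2}$.

**Step 4: stability.** Typically $\theta\in\Theta_N$. Lemma B.4 with $s=1/2$, together with (10) and (12), shows that typically $h(\theta)\le4\ell^2/\sqrt N$.

A fixed polynomial of degree $g\ge1$ has modulus at most $\delta$ on a subset of volume at most $CR^C\delta^{1/g}$ of a ball of radius $R\ge1$. To see this, restrict it to lines in a direction where its leading form is nonzero. Thus, for any $C_1$ and sufficiently large $C_2$, the set
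$$\{|\theta|\le\ell,\ |\xi|\le\ell^{C_1},\ |\psi(v)|\le\ell^{-C_2}\}$$
has prior mass at most $N^{-\nu/2}\ell^{-2}$. By (11) and Step 3, $1/|\psi(v)|\lesssim1$, and hence $1/|\psi(\theta)|\lesssim1$.

Each $1-|a_i|^2$ is a factor of $\psi(\theta)$, and all the factors are $\lesssim1$. Therefore typically every eigenvalue is at distance at least $\ell^{-C}$ from the circle. The bound on $h(\theta)$ forces them all inside. It follows that $\sup_{|z|=1}|Q^{-1}|\lesssim1$, and (9) completes the proof. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Minimizing $\beta\sigma_i^2e^{-2h_i}+h_i$ separately for each $i$ shows that $\beta\mathcal D(h)+h$ has the unique minimizer $h_\beta$. Its minimum is $\varphi=\beta D_\beta+h_\beta$.

Fix $\delta'>0$. Over the zeros of $E_i$, the numbers $\ln(1/|\zeta|)$ tend to zero and have infinite sum. Their finite conjugation-invariant subsums are therefore dense in $[0,\infty)$. Choose subsums close to the optimal $h_i$. For all large $k$, (6) then gives $Z_N\ge e^{-N(\varphi+\delta'+o(1))}$. In particular, $\rho_N(\Theta_N)\to1$.

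Choose $s<1$ with $s(\varphi+2\delta')>\varphi+\delta'$. On the set $\{\beta\hat{\mathcal L}_N+h\ge\varphi+2\delta'\}$, for large $N$,
$$e^{-\lambda\hat{\mathcal L}_N}\le e^{-s\beta N\hat{\mathcal L}_N}\le e^{-sN(\varphi+2\delta')}e^{sNh}.$$
By Lemma B.4, this set has vanishing posterior mass. On its complement, (5) and uniqueness of the minimizer put $(\hat{\mathcal L}_N,h)$ within $\delta$ of $(D_\beta,h_\beta)$, provided $\delta'$ is small. ∎

*Proof of Theorem 3.3.* **With inputs.** Take $Q=(1-az)I$ and $P=[I,-\hat D]$, so that $\varepsilon(t)=a\varepsilon(t-1)+y(t)-\hat Du(t)$. Put $\bar y=\sum_{t<N}a^{-t}y(t)$, define $\bar u$ likewise, and choose $\hat D=\bar y\bar u^T/|\bar u|^2$. Then $\varepsilon(N-1)=0$. Since $u(0)\ne0$ a.s., $\hat D$ stays bounded as $a\to\infty$. Running the recursion backwards gives $\varepsilon(t)=O(1/a)$ for all $t<N$.

**Scalar time series.** Define $\mu_k$ at first as an infimum. Lemma B.3(a) gives $\limsup_N\inf_\theta\hat{\mathcal L}_N\le\mu_k$. Apply Lemma B.2 to near-minimizers along a subsequence attaining the lower limit. Since $(GW)(0)=y(0)=W(0)\ne0$, the limit satisfies $G(0)=1$. It is therefore some $G_\theta$ with $G_\theta W$ analytic. This proves convergence and shows that the minimum is attained.

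The poles of such a $G_\theta$ in $\mathbb D$ are distinct zeros of $W$. Applying (5) to a minimal realization gives $\mu_k\ge\sigma_1^2\Pi_k$. The series $W$ and $E=W/\Gamma$ have the same zeros, so Lemma B.3(b) gives the upper bound.

Order the zeros by modulus, with conjugates adjacent, and put $\Pi_j'=\prod_{i\le j}|\zeta_i|^2$. Then $\Pi_j'\le\Pi_j\le\Pi_{j-1}'$. By Jensen's formula,
$$I(r)\triangleq\int\ln|E(rz)|^2=\ln y(0)^2+2\sum_i\ln^+\frac r{|\zeta_i|}\ge\ln y(0)^2+2k\ln r-\ln\Pi_k',$$
with equality at $r=|\zeta_k|$. Hence
$$\ln\frac{k\sigma_1^2\Pi_k'}{y(0)^2}=-\min_{s>0}\big[s+I(e^{-s/(2k)})-\ln(k\sigma_1^2)\big].$$
The bracket is convex in $s$. By (4), it converges pointwise in probability to $s-\ln s-\gamma$, whose unique minimum is $1-\gamma$. Convexity makes the convergence locally uniform, so the minima converge as well. ∎

## Appendix D. Proofs of the lemmas

### D.1 Proof of Lemma B.1

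Condition on $x_g(0)$ and on all components of all $\eta(t)$, $t\ge0$, except $\eta_i(0)$. By (3), $E_i=\eta_i(0)+F$ with $F$ fixed, the other $E_j$ are fixed, and $\eta_i(0)$ has a density. A multiple zero, a zero at $0$, or a zero shared with another $E_j$ occurs for only countably many values of $\eta_i(0)$. This proves the first claim.

For $|z|=1$, put $X_r(z)=\sqrt{1-r^2}\,E_i(rz)/\sigma_i$. The contribution of $\tau$ tends to zero as $r\uparrow1$. By the Lindeberg theorem, $X_r(1)$ converges in law to $\mathcal N(0,1)$. Thus the tail events $\{\limsup X_r(1)\ge1\}$ and $\{\liminf X_r(1)\le-1\}$ have positive probability, hence probability one. The resulting sign changes give real zeros accumulating at $1$.

Suppose that none of $z^2,z'^2,zz',z\bar z'$ equals $1$. Summing the geometric series for the covariances, the Lindeberg theorem shows that $(X_r(z),X_r(z'))$ converges in law to a pair of independent standard complex Gaussians. A standard complex Gaussian $X$ satisfies $\mathbf E\ln|X|^2=-\gamma$.

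We use the following bound of Rogozin and Ball [13]: if independent real variables have densities at most $K$, then any linear combination with unit coefficient vector has density at most $\sqrt2K$. Consequently, the real or the imaginary part of $X_r(z)$ has density at most $C$, uniformly in $r,z$. Together with $\mathbf E|X_r(z)|^2\le C$, this bounds the fourth moments of $\ln|X_r(z)|$ uniformly. Uniform integrability and dominated convergence in $(z,z')$ give
$$\mathbf E\Big(\int(\ln|X_r|^2+\gamma)\Big)^2\to0,$$
which proves (4).

Finally, $\int\ln|E_i(rz)|$ is increasing in $r$, so by (4) it tends to infinity a.s. Jensen's formula gives $\sum\ln(1/|\zeta|)=\infty$. ∎

### D.2 Proof of Lemma B.2

Put $W_N=\sum_{t<N}w(t)z^t$ and $V_N=\sum_{t<N}\varepsilon(t)z^t$. Convergence of the sample covariances means that $W_NW_N^*/N\to\Phi$ weakly as measures on the circle. The functions $z^{-N}W_N/\sqrt N$ are bounded in $L^2$, and each of their Fourier coefficients tends to zero. They therefore converge weakly to zero.

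Summing (1) over $t<N$ gives
$$V_N=G_NW_N+z^N\hat C(I-zA_N)^{-1}x(N).$$
Let $q_N=\det(I-zA_N)$, and let $\bar q_N$ be $q_N$ divided by the norm of its coefficient vector. Write
$$G_N=c_NF_N/\bar q_N,\qquad \hat C(I-zA_N)^{-1}x(N)=\sqrt N\,c_N'H_N/\bar q_N,$$
where $c_N,c_N'\ge0$, and $F_N,H_N$ are polynomials of degree at most $n$ with unit coefficient norm. Pass to a subsequence on which $\bar q_N,F_N,H_N$ converge to nonzero limits $\bar q,F,H$.

**(a)** Let $K$ be a finite union of closed arcs of positive length avoiding the zeros of $\bar q$. By Parseval's identity,
$$\hat{\mathcal L}_N\ge\|c_Nf_N+c_N'g_N\|_{L^2(K)}^2,\qquad f_N=\frac{F_N}{\bar q_N}\frac{z^{-N}W_N}{\sqrt N},\quad g_N=\frac{H_N}{\bar q_N}.$$
Here $f_N\to0$ weakly, $\|f_N\|^2\to\int_K\operatorname{tr}(F\Phi F^*)/|\bar q|^2>0$, and $g_N$ converges strongly to a nonzero limit. The two functions are thus asymptotically orthogonal, and
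$$\hat{\mathcal L}_N\ge(1-o(1))\big(c_N^2\|f_N\|^2+c_N'^2\|g_N\|^2\big).$$
So $c_N,c_N'$ are bounded. Along a further subsequence, $G_N\to G=(\lim c_N)F/\bar q$. Letting $K$ exhaust the circle minus the zeros of $\bar q$ proves (a).

**(b)** The difference $V_N-G_NW_N=\sqrt Nz^Nc_N'g_N$ tends to zero locally uniformly in $\mathbb D$ off the zeros of $\bar q$. So $V_N\to GW$ there. By the maximum principle, the polynomials $V_N$ converge locally uniformly on all of $\mathbb D$.

**(c)** The eigenvalues of $A_N$ are bounded. We may therefore assume that $q_N\to q$, with $q(0)=1$ and $\int\ln|q|=h$. In particular, $G_N\to G$ near $0$, so $G(0)=[I,*]$. By the Schur complement formula, $q_N$ times any minor of $G_N$ is a polynomial of degree at most $n$. The same holds for $q$ and $G$.

Factor $\Sigma=\Xi\Xi^T$ with
$$\Xi=\begin{bmatrix}\Lambda^{1/2}&\Sigma_{yu}\Sigma_{uu}^{-1/2}\\0&\Sigma_{uu}^{1/2}\end{bmatrix}.$$
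Let $s_i$ be the squared $L^2$ norm of row $i$ of $G\Gamma\Xi$, so that $J(G)=\sum_is_i$. Let $\mathcal I=\{i:s_i<\sigma_i^2\}$, and let $f$ be the minor of $G\Gamma\Xi$ with rows and columns in $\mathcal I$. By Cauchy–Binet, $qf$ is analytic on $\overline{\mathbb D}$. Its value at $0$ is $\prod_{\mathcal I}\sigma_i$. The inequalities of Jensen and Hadamard give
$$\sum_{\mathcal I}\ln\sigma_i\le\int\ln|qf|\le h+\frac12\sum_{\mathcal I}\ln s_i.$$
Thus the numbers $h_i=\frac12\ln^+(\sigma_i^2/s_i)$ have sum at most $h$. Since $s_i\ge\sigma_i^2e^{-2h_i}$, we obtain $J(G)\ge\mathcal D(h)$.

If (5) failed, there would be predictors with $\hat{\mathcal L}_N\le\mathcal D(h(A_N))-c$ for infinitely many $N$. Their entropies would be bounded, because $\mathcal D(h)\to0$ as $h\to\infty$. This contradicts (a) and (c). ∎

### D.3 Proof of Lemma B.3

Suppose that $G_\theta$ has no pole on the circle, and let $g_\theta(j)$, $j\in\mathbb Z$, be its Fourier coefficients. They decay exponentially. The residue theorem on a circle of radius close to one gives
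$$\varepsilon_\theta(t)=\sum_{t'\ge0}g_\theta(t-t')w(t')-\sum_{0<|\zeta|<1}\operatorname{Res}_\zeta\big(z^{-t-1}G_\theta W\big).\tag{14}$$

**(a)** There are no poles on the circle, and the residues vanish. If $g_\theta$ is truncated to $|j|\le R$, convergence of the sample covariances identifies the limiting mean square as $J$ of the truncated filter. The remainder has root mean square at most $C\sum_{|j|>R}|g_\theta(j)|\sqrt{1+|j|}$, uniformly in $N$. Let $R\to\infty$.

**(b)** Put $q_i=\prod_{\zeta\in\mathcal Z_i}(1-z/\zeta)$, $r_i=\prod_{\zeta\in\mathcal Z_i}(1-\bar\zeta z)$ and $r=\prod_ir_i$. Define $\theta^\circ$ by
$$Q^\circ=Q_*\operatorname{diag}(q_ir/r_i),\qquad P^\circ=rP_*.$$
These are real polynomials of degree at most $k$, and $G_{\theta^\circ}=\operatorname{diag}(r_i/q_i)G_*$. Hence $E^\circ=G_{\theta^\circ}W$ is analytic in $\mathbb D$. On the circle $|r_i/q_i|=e^{-h_i}$, so $J(G_{\theta^\circ})=J^\circ$.

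The zeros of $\det Q^\circ$ in $\overline{\mathbb D}$ are the points $\zeta_1,\dots,\zeta_\kappa$ of $\bigcup_i\mathcal Z_i$. By Lemma B.1, they are simple and $E^\circ(\zeta_j)\ne0$. For $\theta$ near $\theta^\circ$, they continue analytically to simple zeros $\zeta_j(\theta)$, with nonzero left null vectors $v_j(\theta)$ of $Q(\zeta_j(\theta))$. Choose these vectors analytically and compatibly with conjugation. Since the adjugate of $Q(\zeta_j(\theta))$ has rank one, the residue of $G_\theta W$ at $\zeta_j(\theta)$ is a bounded vector times
$$\phi_j(\theta)=v_j(\theta)^T(PW)(\zeta_j(\theta)).$$

The map $\phi$ takes values in the real $\kappa$-dimensional space of conjugation-compatible vectors. Since $P^\circ W=Q^\circ E^\circ$, we have $\phi(\theta^\circ)=0$, and the derivative of $\phi_j$ in a direction $\dot Q$ is $-v_j^T\dot Q(\zeta_j)E^\circ(\zeta_j)$. The $\zeta_j$ are distinct and nonzero, and $\kappa\le k$. By Lagrange interpolation, the derivative of $\phi$ is onto. We may thus use $\phi$ as part of a local coordinate system, and the set
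$$\{\theta:\ |\theta-\theta^\circ|\le1/N,\quad|\phi_j(\theta)|\le|\zeta_j|^N/N\ \text{ for all }j\}$$
has prior mass at least $N^{-C}e^{-N\sum_ih_i}$ for large $N$.

On this set, $|\zeta_j(\theta)|^{-N}\le C|\zeta_j|^{-N}$ and $|g_\theta(j)-g_{\theta^\circ}(j)|\le Ce^{-c|j|}/N$. By (14),
$$\max_{t<N}|\varepsilon_\theta(t)-\varepsilon_{\theta^\circ}(t)|\le C(\ln N)/N.$$
Hence $\hat{\mathcal L}_N=J^\circ+o(1)$ uniformly on this set, which proves (6). ∎

### D.4 Proof of Lemma B.4

Write $A=A_\theta$ and $B=B_\theta$. Let $b$ now denote the first column of $B$, and put $\Delta=\det[b,Ab,\dots,A^{n-1}b]$.

**Step 1: a Gram determinant.** Let $\chi$ be the characteristic polynomial of $A$. Then
$$[b,\dots,A^{N-1}b]=[b,\dots,A^{n-1}b]\,[I,X],$$
where column $t$ of $[I,X]$ lists the coefficients of $z^t$ modulo $\chi$. The number $\det(I+XX^T)=\det(I+X^TX)$ is the Gram determinant of the polynomials $z^t-(z^t\bmod\chi)$, $n\le t<N$. Gram–Schmidt orthogonalization turns these into monic multiples of $\chi$. By Jensen's formula and inequality, each such multiple has $L^2$ norm at least $e^{h(\theta)}$. Thus $\mathcal R=[A^{N-1}B,\dots,B]$ satisfies
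$$\det\mathcal R\mathcal R^T\ge\Delta^2e^{2(N-n)h(\theta)}.$$

**Step 2: a small-ball bound.** Let $\Omega_N=\{\max_{t<N}|w(t)|\le N\}$. On this event, (2) shows that $\theta\in\Theta_N$ implies $|x(N)|\le CN^2$.

Given $x_g(0)$, the state $x(N)$ is an affine function of $(e(0),\dots,e(N-1))$. Its matrix is $\mathcal R\mathcal T$, where $\mathcal T$ is the block triangular Toeplitz matrix of $\Gamma$. The operator norm of $\mathcal T^{-1}$ is at most $\sup_{\mathbb D}|\Gamma^{-1}|$. By Step 1 and Cauchy–Binet, some $n\times n$ minor of $\mathcal R\mathcal T$ has modulus at least $c(mN)^{-n/2}|\Delta|e^{(N-n)h(\theta)}$.

Its columns involve at most $n$ of the vectors $e(t)$. Condition on all the others, and integrate first over the $n$ selected coordinates. The Gaussian bound on the density makes the integral over the remaining coordinates at most $C$. Since $h(\theta)\le C\ln N$ for $|\theta|\le N$, we obtain
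$$\mathbf P(\Omega_N,\ \theta\in\Theta_N)\le\min\{1,N^C|\Delta|^{-1}e^{-Nh(\theta)}\}\le N^C|\Delta|^{-s}e^{-sNh(\theta)}.\tag{15}$$

**Step 3: integrability of $|\Delta|^{-s}$.** First let $(A,b)$ be unstructured, with independent standard Gaussian entries. Orthonormalize $b,Ab,\dots$ successively, obtaining $f_1,f_2,\dots$. Let $l_j$ be the distance from $Af_j$ to the span of $f_1,\dots,f_j$. Given the earlier steps, $Af_j$ is standard Gaussian. Hence $|b|,l_1,\dots,l_{n-1}$ are independent chi variables with $n,n-1,\dots,1$ degrees of freedom, and
$$|\Delta|=|b|^n\prod_jl_j^{\,n-j}.$$
Thus $\mathbf E|\Delta|^{-s}<\infty$ for $s<1$, and $|\Delta|^{-s}$ is locally integrable in unstructured coordinates.

Consider the open set of triples $(A,b,\hat C)$ for which $\hat C,\hat CA,\dots,\hat CA^{k-1}$ stack to an invertible matrix. Each is similar to exactly one observer form, by a unique similarity. The coefficients of this form are determined by $\hat CA^k+\sum_jQ_j\hat CA^{k-j}=0$. This identifies the open set diffeomorphically with $GL_n\times\{(Q,b)\}$. A similarity multiplies $\Delta$ by its determinant, so $|\Delta|^{-s}$ is also locally integrable in $(Q,b)$.

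The scaling $(Q_j,b_j)\mapsto(a^jQ_j,a^jb_j)$ multiplies $\Delta$ by a power of $a$. The integral of $|\Delta|^{-s}$ over a ball therefore grows at most polynomially in its radius. By Appendix A, $(Q,b)$ is part of a linear coordinate system for $\theta$. Hence $\int_{|\theta|\le N}|\Delta|^{-s}d\theta\le N^C$.

Integrating (15) now gives
$$\mathbf E\Big[1_{\Omega_N}\int_{\Theta_N}e^{sNh(\theta)}d\theta\Big]\le N^C.$$
Almost surely $\Omega_N$ holds for all large $N$. Markov's inequality and the Borel–Cantelli lemma prove the claim for rational $s$, and monotonicity extends it to all $s\in(0,1)$. ∎
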